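# A short proof that data driven spectral shrinkage attains the oracle risk for Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Böhm and von Sachs shrink the averaged periodogram of a high-dimensional stationary Gaussian time series towards a multiple of the identity. Their main theorem says that estimating the shrinkage weights costs nothing asymptotically. We give a short, self-contained proof. The statistics that determine the weights are fourth powers of seminorms of the data, so one application of the Gaussian Poincaré inequality replaces the higher-order cumulant expansions, and a deterministic inequality removes the random denominator. We keep the original moment condition and the requirement that the dimension $p$ be at most proportional to the smoothing span $m\to\infty$. The entries of the spectrum need only be uniformly Lipschitz. Uniformity is tacit in the original smoothness condition, and an example shows that it cannot simply be omitted. The mean squared distance to the oracle is shown to be $O(m^{-1/2})$, uniformly in the frequency, without the condition $mp/T\to0$ on the sample size $T$.

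*Key words:* multivariate time series, shrinkage, averaged periodogram, Kolmogorov asymptotics, Poincaré inequality

## 1. Introduction

The spectrum of a $p$-variate time series is commonly estimated by averaging the periodogram over $m$ neighbouring frequencies. When $p$ is comparable to $m$, the eigenvalues of this average are too dispersed, and it pays to pull them towards their mean. Ledoit and Wolf [LW04] showed how to choose the amount of such shrinkage for the covariance matrix of iid data. Böhm and von Sachs [BvS07] carried the construction over to the frequency domain. Their central result, Theorem 3 of [BvS07], concerns Gaussian series with a smooth spectrum, under moment and growth conditions recalled below. It states that the data driven estimator and an oracle, which knows the optimal weights, are asymptotically equal in mean square and in risk.

The proof in [BvS07], which is the only one known to us, adapts that of [LW04]. It expands a fourth moment over quadruples of frequencies and treats products of eight Fourier coefficients by cumulant partitions. For the variance of the off-diagonal part of the main statistic it refers to [LW04, pp. 395–399], and for denominators that may tend to zero it refers to [LW04, pp. 402–404].

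We avoid all of these computations. The argument has three steps.

1. Both shrinkage intensities lie in $[0,1]$, so the square of their difference is at most its absolute value. This cancels the denominator.
2. Only one bias has to be computed. It involves products of four Gaussian variables, and Bessel's inequality sums the terms that come from dependence between frequencies.
3. The weights are determined by three statistics, each of which is the fourth power of an $O(m^{-1/2})$-Lipschitz seminorm of a standard Gaussian vector. Each therefore has variance $O(1/m)$.

The third step is the main simplification. It makes no use of approximate independence between frequencies. The only facts about Gaussian vectors needed in the proof are the formula for fourth moments and the Poincaré inequality for polynomials, whose short proofs are included.

Section 2 introduces the estimators and states the results. Section 3 explains by an example how the smoothness assumption has to be read, and section 4 discusses related work. Appendix A contains the proofs. Appendix B supplies the facts on Fourier transforms and Gaussian vectors on which they rest.

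## 2. Theoretical results

### 2.1. *Spectral analysis of multivariate time series*

For each $T$, let $X_1,\dots,X_T$ be observations of a centered stationary Gaussian series in $\mathbb R^p$, $p=p_T$. Its spectrum $g=g_T$ is the $2\pi$-periodic, nonnegative definite matrix function with

$$\mathrm E\,X_sX_t'=\int_0^{2\pi}e^{\mathrm i(s-t)\theta}g(\theta)\,d\theta. \tag{1}$$

A prime denotes the transpose and a star the conjugate transpose. The discrete Fourier transform of the data is

$$d(\lambda):=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{-\mathrm i\lambda t}.$$

Throughout, the smoothing span $m=m_T$ is odd, $m\le T$, and $m\to\infty$. We fix a frequency $\omega$ and suppress $T$ and $\omega$ in the notation. The indices $k,l$ range over the integers of modulus at most $(m-1)/2$. Put

$$\lambda_k:=\omega+\frac{2\pi k}T,\qquad d_k:=d(\lambda_k),\qquad I_k:=d_kd_k^*.$$

The averaged periodogram and its expectation are

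$$\hat f^0:=\frac1m\sum_kI_k,\qquad f:=\mathrm E\,\hat f^0.$$

### 2.2. *Norms and risk*

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. For $p\times p$ matrices we also use the normalized versions

$$\langle A,B\rangle:=\frac1p\operatorname{tr}(AB^*),\qquad \|A\|^2:=\langle A,A\rangle=\frac{|A|^2}p,$$

for which $\|\mathrm{Id}\|=1$. The risk of an estimator $\hat f$ with respect to a target $h$ is $\mathcal R(\hat f,h):=\mathrm E\|\hat f-h\|^2$.

### 2.3. *Kolmogorov asymptotic framework*

Let $\Gamma(\omega)$ be a unitary matrix of eigenvectors of $g(\omega)$, and let $y(\omega):=\Gamma^*(\omega)d(\omega)$. The first two assumptions are those of [BvS07].

**Assumption 1** *For all $T$, $p\le K_1m$.*

**Assumption 2** *For all $T$ and $\omega$, $\ p^{-1}\sum_{i=1}^p\mathrm E|y_i(\omega)|^8\le K_2$.*

**Assumption 3** *For all $T$, all $i,j$ and all $\theta,\lambda$,*

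$$|g_{ij}(\theta)-g_{ij}(\lambda)|\le L\,|e^{\mathrm i\theta}-e^{\mathrm i\lambda}|.$$

In [BvS07] the entries of $g$ are assumed twice continuously differentiable. This is used there with constants independent of $T,i,j$, for instance when $p^2$ remainders are summed in equation (B.4) of that paper. Read with no such uniformity, the theorem would be false, as section 3 shows. A uniform bound on the second derivatives implies Assumption 3: the derivative of a real periodic function vanishes somewhere, so the first derivatives are uniformly bounded as well. The fourth assumption of [BvS07], $mp/T\to0$, will not be needed.

We set

$$K:=K_2^{1/4}+L\sqrt{2K_1}.$$

Lemma 4 in appendix B shows that $\sup_\theta\|g(\theta)\|\le K$. All constants implied by $O(\cdot)$ depend on $K_1,K_2,L$ only.

### 2.4. *The oracle*

Define

$$\mu:=\langle f,\mathrm{Id}\rangle,\qquad \beta^2:=\mathrm E\|\hat f^0-f\|^2,\qquad \delta^2:=\mathrm E\|\hat f^0-\mu\,\mathrm{Id}\|^2.$$

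Since $\hat f^0$ has mean $f$, we have $\delta^2=\beta^2+\|f-\mu\,\mathrm{Id}\|^2$. The oracle of [BvS07] is

$$\hat\varphi^*:=\rho\mu\,\mathrm{Id}+(1-\rho)\hat f^0,\qquad \rho:=\beta^2/\delta^2\in[0,1]. \tag{2}$$

### 2.5. *Data driven shrinkage estimation*

The empirical counterparts of these parameters are

$$\hat\mu:=\langle\hat f^0,\mathrm{Id}\rangle,\qquad \hat\delta^2:=\|\hat f^0-\hat\mu\,\mathrm{Id}\|^2,\qquad \bar\beta^2:=\frac1{m^2}\sum_k\|I_k-\hat f^0\|^2,$$

and $\hat\beta^2:=\min(\bar\beta^2,\hat\delta^2)$. The data driven spectral shrinkage estimator (DDSSE) of [BvS07] is

$$\hat f^*:=\hat\rho\hat\mu\,\mathrm{Id}+(1-\hat\rho)\hat f^0,\qquad \hat\rho:=\hat\beta^2/\hat\delta^2\in[0,1]. \tag{3}$$

The stars in (2) and (3) are part of the names. If a denominator vanishes, the corresponding estimator equals $\hat f^0$ whatever the intensity, and we take the intensity to be zero. Thus $\rho\delta^2=\beta^2$ and $\hat\rho\hat\delta^2=\hat\beta^2$ in all cases.

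The first lemma compares the two estimators without any lower bound on $\delta^2$ or $\hat\delta^2$.

**Lemma 1** *For every realization,*

$$\|\hat f^*-\hat\varphi^*\|^2\le(\hat\mu-\mu)^2+|\bar\beta^2-\beta^2|+|\hat\delta^2-\delta^2|.$$

To control the right-hand side, put $Q:=m^{-2}\sum_k\|I_k\|^2$. Expanding the squares gives

$$\hat\delta^2=\|\hat f^0\|^2-\hat\mu^2,\qquad \bar\beta^2=Q-\frac{\|\hat f^0\|^2}m,\qquad \delta^2=\mathrm E\,\hat\delta^2+\operatorname{Var}\hat\mu. \tag{4}$$

It is therefore enough to study the means and variances of the three statistics $\hat\mu^2$, $\|\hat f^0\|^2$ and $Q$.

**Lemma 2** *Under Assumptions 1–3,*

$$\mathrm E\|\hat f^0\|^2\le(K_1+4)K^2,\qquad |\mathrm E\,Q-\beta^2|\le 3K^2/m.$$

**Lemma 3** *Under Assumptions 1–3 and for $m\ge32K$, each of $\hat\mu^2$, $\|\hat f^0\|^2$, $Q$ and $\hat\mu$ has variance $O(1/m)$.*

Together they yield Theorem 3 of [BvS07], with rates.

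**Theorem 1** *In the Gaussian setting of section 2.1, let Assumptions 1–3 hold. There is a constant $C=C(K_1,K_2,L)$ such that, for all $\omega$ and all $T$ with $m\ge32K$,*

$$\mathrm E\|\hat f^*-\hat\varphi^*\|^2\le Cm^{-1/2} \tag{5}$$

*and*

$$\big|\mathcal R(\hat f^*,f)-\mathcal R(\hat\varphi^*,f)\big|\le Cm^{-1/4}. \tag{6}$$

*In particular, both left-hand sides tend to zero as $T\to\infty$, uniformly in $\omega$. The bound (6) also holds with the true spectrum $g(\omega)$ in place of $f$.*

## 3. An example

Differentiability of each $g_T$, with no control as $T$ grows, allows the spectrum to oscillate on the scale of the Fourier grid. Neighbouring periodograms are then correlated, $\bar\beta^2$ underestimates $\beta^2$, and the DDSSE shrinks too little.

**Proposition 1** *Let $p=m\to\infty$ with $m^2/T\to0$, let $q=\lceil T/4\rceil$, and let*

$$X_t=\sqrt{2\pi}\,(\varepsilon_t+\varepsilon_{t-q}),\qquad \varepsilon_t\ \text{iid}\ \mathcal N(0,\mathrm{Id}).$$

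*Then Assumptions 1 and 2 hold, $mp/T\to0$, and each $g_T$ is infinitely differentiable. Nevertheless, at $\omega=\pi/2$ neither of the left-hand sides of (5) and (6) tends to zero.*

The proposition is not used in the proof of Theorem 1. Its purpose is to justify the uniform reading of the smoothness condition of [BvS07].

## 4. Discussion

The estimator, the oracle and the convergence statement are due to Böhm and von Sachs [BvS07], building on [LW04]. So are the plan of comparing the parameters with their estimates and the orthogonal decomposition that opens the proof of Lemma 1. Our contribution is the way the remaining steps are carried out. No lemma of either paper is used.

The tools are classical. The fourth moment formula is that of Isserlis [Iss18], and the proof of the Poincaré inequality by Hermite polynomials follows Chernoff [Che81]. Bounding the covariance matrix of the whole sample by the supremum of the spectrum is a standard device in high-dimensional time series, see [BM15].

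Concentration inequalities have also been applied to averaged periodograms before. Sun, Li, Kuceyeski and Basu [SLKB18] use entrywise bounds for thresholding. Closest in method are Loubaton and Rosuel [LR21], who use Gaussian concentration and the Poincaré inequality for linear spectral statistics of the estimated coherence matrix, with $p$ proportional to $m$. Their series have independent components, and they do not study shrinkage weights. Here the components may be dependent and the largest eigenvalue of $g$ may diverge. This does no harm, because that eigenvalue is at most $K\sqrt p$, and the normalization of $\|\cdot\|$ cancels exactly this factor $\sqrt p$.

Other work on data driven linear shrinkage treats different estimators or regimes. A factor model target in fixed dimension is studied in [BvS08], and bootstrap weights in [FvS14]. In the time domain, [BGP14] obtain almost sure results by random matrix theory, while [San08] and [SvS17] allow serial dependence.

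Our proof needs no separate treatment of the frequencies $0$ and $\pi$, where the Fourier coefficients in the window come in conjugate pairs. Like the original, it is confined to Gaussian series. We do not claim that the rates in (5) and (6) are optimal.

## Appendix A. Proofs

The proofs follow the order of the statements. They rely on Lemmas 4 and 5, which are proved independently in appendix B. We write

$$C_{kl}:=\mathrm E\,d_kd_l^*,\qquad P_{kl}:=\mathrm E\,d_kd_l'.$$

### A.1. *Proof of Lemma 1*

By (2) and (3),

$$\hat f^*-\hat\varphi^*=\rho(\hat\mu-\mu)\,\mathrm{Id}+(\rho-\hat\rho)(\hat f^0-\hat\mu\,\mathrm{Id}).$$

The second summand has trace zero, so the two are orthogonal. The first has squared norm at most $(\hat\mu-\mu)^2$. The second has squared norm

$$(\hat\rho-\rho)^2\hat\delta^2\le|\hat\beta^2-\rho\hat\delta^2|\le|\bar\beta^2-\rho\hat\delta^2|\le|\bar\beta^2-\beta^2|+|\hat\delta^2-\delta^2|.$$

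The first inequality uses $|\hat\rho-\rho|\le1$. The second holds because truncating $\bar\beta^2$ at $\hat\delta^2$ cannot move it away from $\rho\hat\delta^2\le\hat\delta^2$. The third uses $\beta^2=\rho\delta^2$ and $\rho\le1$. □

### A.2. *Proof of Lemma 2*

We have $p\langle I_k,I_l\rangle=|d_l^*d_k|^2=\sum_{i,j}d_{k,i}\,\overline{d_{l,i}}\;\overline{d_{k,j}}\,d_{l,j}$. The three pairings of Lemma 5(i) give

$$\mathrm E|d_l^*d_k|^2=|\operatorname{tr}C_{kl}|^2+\operatorname{tr}(C_{kk}C_{ll})+\operatorname{tr}(P_{kl}\overline{P_{kl}}).$$

As $\mathrm E\,I_k=C_{kk}$, this says

$$c_{kl}:=\mathrm E\langle I_k-C_{kk},\,I_l-C_{ll}\rangle=p\,|\langle C_{kl},\mathrm{Id}\rangle|^2+\langle P_{kl},P_{kl}'\rangle. \tag{A.1}$$

The last term has modulus at most $\|P_{kl}\|^2$. Lemma 4 and $p/T\le K_1$ therefore give

$$c_{kk}\le(p+1)K^2,\qquad \sum_{l:\,l\ne k}|c_{kl}|\le\frac{2L^2p}T+K^2\le2K^2.$$

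By the definitions of $\beta^2$ and $Q$,

$$\beta^2=\frac1{m^2}\sum_{k,l}c_{kl},\qquad \beta^2-\mathrm E\,Q=\frac1{m^2}\Big(\sum_{k\ne l}c_{kl}-\sum_k\|C_{kk}\|^2\Big). \tag{A.2}$$

Lemma 4 also gives $\|C_{kk}\|\le K$, and hence $\|f\|\le K$. We conclude that $|\beta^2-\mathrm E\,Q|\le3K^2/m$ and

$$\mathrm E\|\hat f^0\|^2=\|f\|^2+\beta^2\le K^2+\frac{(p+3)K^2}m\le(K_1+4)K^2.\qquad\square$$

### A.3. *Proof of Lemma 3*

Stack the observations into a vector $X\in\mathbb R^{pT}$ with covariance matrix $\Sigma$. We may take $X=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. The $p\times m$ matrix $D$ with columns $d_k$ is a linear function of $\xi$. The $m$ vectors $T^{-1/2}(e^{\mathrm i\lambda_kt})_{t=1}^T$ are orthonormal, so Bessel's inequality and Lemma 4 give, for every $\xi$,

$$|D|^2\le\frac{|X|^2}{2\pi}\le K\sqrt p\,|\xi|^2. \tag{A.3}$$

Let $F$ be one of $\hat\mu^2$, $\|\hat f^0\|^2$, $Q$. Then $F$ is a polynomial in $\xi$, and $F=\nu(D)^4/(pm^2)$, where $\nu(D)$ is, respectively,

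$$p^{-1/4}|D|,\qquad |DD^*|^{1/2},\qquad \Big(\sum_k|d_k|^4\Big)^{1/4}.$$

Each of these is a norm bounded by $|D|$. (The second is the Schatten 4-norm. Its triangle inequality follows on expanding $(A+B)(A+B)^*$ and using $|AB^*|^2=\operatorname{tr}(A^*AB^*B)\le|AA^*|\,|BB^*|$.)

Hence $N:=F^{1/4}$ is a seminorm in $\xi$, and $N\le\sqrt{K/m}\,|\xi|$ by (A.3). By the triangle inequality, $N$ is $\sqrt{K/m}$-Lipschitz. Therefore

$$|\nabla F|^2\le\frac{16K}mN^6\le\frac{16K}m(1+F^2),$$

and Lemma 5(ii) yields

$$\operatorname{Var}F\le\frac{16K}m\big(1+(\mathrm EF)^2+\operatorname{Var}F\big).$$

The variance is finite, so for $m\ge32K$ we obtain $\operatorname{Var}F\le32K\big(1+(\mathrm EF)^2\big)/m$.

In all three cases $0\le F\le\|\hat f^0\|^2$. For $\hat\mu^2$ this is the Cauchy–Schwarz inequality, and for $Q$ it follows from $\langle I_k,I_l\rangle\ge0$. Lemma 2 thus bounds $\mathrm EF$, and $\operatorname{Var}F=O(1/m)$.

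Finally, in the first case $N^2$ is the polynomial $\hat\mu$. So $|\nabla\hat\mu|^2\le4K\hat\mu/m$, and $\operatorname{Var}\hat\mu\le4K\mu/m\le4K^2/m$. □

### A.4. *Proof of Theorem 1*

By (4) and Lemmas 2 and 3, the estimators $\bar\beta^2$ of $\beta^2$ and $\hat\delta^2$ of $\delta^2$ both have bias $O(1/m)$ and variance $O(1/m)$. Their mean absolute errors are therefore $O(m^{-1/2})$. Also $\mathrm E(\hat\mu-\mu)^2=\operatorname{Var}\hat\mu=O(1/m)$. Taking expectations in Lemma 1 proves (5).

Let $h$ be $f$ or $g(\omega)$, so that $\|h\|\le K$, and put $a:=\mathcal R(\hat f^*,h)^{1/2}$ and $b:=\mathcal R(\hat\varphi^*,h)^{1/2}$. The oracle is a convex combination of $\mu\,\mathrm{Id}$ and $\hat f^0$, so $b=O(1)$ by Lemma 2. Minkowski's inequality and (5) give $|a-b|=O(m^{-1/4})$. Hence

$$|a^2-b^2|\le|a-b|\,(2b+|a-b|)=O(m^{-1/4}).\qquad\square$$

### A.5. *Proof of Proposition 1*

Here $g(\theta)=(2+2\cos q\theta)\,\mathrm{Id}$, so Lemma 4(i) applies with $M=4$. All $C_{kl}$ and $P_{kl}$ are multiples of $\mathrm{Id}$. In particular $\mathrm E|y_i|^2\le4$, which gives Assumption 2 by Gaussianity. Moreover $f=\mu\,\mathrm{Id}$, so $\hat\varphi^*=f$, and both left-hand sides in question equal $\mathcal R(\hat f^*,f)$.

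Take $T=4q$ and $\omega=\pi/2$. Then $z:=e^{\mathrm i\lambda_kq}$ satisfies $z^2=\pm1$, and the lags $\pm q$ contribute

$$\langle C_{k,k+1},\mathrm{Id}\rangle=\frac{\bar z+\mathrm iz}T\sum_{t=1}^{3q}e^{2\pi\mathrm it/T},\qquad |\langle C_{k,k+1},\mathrm{Id}\rangle|=\frac1{T\sin(\pi/T)}\ge\frac1\pi.$$

The identities (A.1) and (A.2) use no smoothness, and here every $c_{kl}$ is nonnegative. With $p=m$ and Lemma 4(i), they give

$$\beta^2\le\frac{16(p+1)}m\le32,\qquad \beta^2-\mathrm E\,Q\ge\frac{2(m-1)}{\pi^2m}-\frac{16}m.$$

Since $f=\mu\,\mathrm{Id}$, we have $\langle\hat f^*-f,\hat f^0-f\rangle=\|\hat f^0-f\|^2-\hat\beta^2$. Also $\hat\beta^2\le Q$ by (4). Taking expectations and applying the Cauchy–Schwarz inequality,

$$\sqrt{32\,\mathcal R(\hat f^*,f)}\ge\beta^2-\mathrm E\,Q\ge\frac2{\pi^2}-o(1)$$

along the multiples of four. □

## Appendix B. Properties of Fourier transforms and Gaussian vectors

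**Lemma 4** *(i) If $\sup_\theta\|g(\theta)\|\le M$, then for every $k$*

$$\sum_l\|C_{kl}\|^2\le M^2,\qquad \sum_l\|P_{kl}\|^2\le M^2,$$

*and the covariance matrix $\Sigma$ of the stacked sample has largest eigenvalue at most $2\pi M\sqrt p$.*

*(ii) Under Assumptions 1–3 one may take $M=K$, and for every $k$*

$$\sum_{l:\,l\ne k}|\langle C_{kl},\mathrm{Id}\rangle|^2\le\frac{2L^2}T.$$

**Proof.** Let $e_\lambda(\theta):=(2\pi T)^{-1/2}\sum_{t=1}^Te^{\mathrm it(\theta-\lambda)}$. Because $m\le T$, each of the families $(e_{\lambda_l})_l$ and $(e_{-\lambda_l})_l$ is orthonormal in $L^2[0,2\pi]$. By (1) and $d(\lambda)'=d(-\lambda)^*$,

$$C_{kl}=\int_0^{2\pi}g\,e_{\lambda_k}\overline{e_{\lambda_l}},\qquad P_{kl}=\int_0^{2\pi}g\,e_{\lambda_k}\overline{e_{-\lambda_l}}.$$

(i) Bessel's inequality, applied to each entry of $g\,e_{\lambda_k}$, bounds both sums by $\int\|g\|^2|e_{\lambda_k}|^2\le M^2$. For $u=(u_t)\in\mathbb R^{pT}$ put $U(\theta):=\sum_tu_te^{-\mathrm it\theta}$. Then (1) and $|g|\le M\sqrt p$ give

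$$u'\Sigma u=\int_0^{2\pi}U^*gU\le M\sqrt p\int_0^{2\pi}|U|^2=2\pi M\sqrt p\,|u|^2.$$

(ii) Summing the geometric series,

$$\int_0^{2\pi}|e^{\mathrm i\theta}-e^{\mathrm i\lambda}|^2|e_\lambda(\theta)|^2\,d\theta=\frac1{2\pi T}\int_0^{2\pi}|e^{\mathrm iT(\theta-\lambda)}-1|^2\,d\theta=\frac2T.$$

Assumption 3 and Bessel's inequality for the function $(g_{ij}-g_{ij}(\lambda_k))\,e_{\lambda_k}$ now give

$$\big|(C_{kk})_{ij}-g_{ij}(\lambda_k)\big|^2+\sum_{l:\,l\ne k}|(C_{kl})_{ij}|^2\le\frac{2L^2}T. \tag{B.1}$$

The stated inequality follows, since $|\langle C_{kl},\mathrm{Id}\rangle|^2\le p^{-1}\sum_i|(C_{kl})_{ii}|^2$.

For $k=0$, (B.1) also yields $\|C_{00}-g(\omega)\|^2\le2L^2p/T\le2L^2K_1$. With $\Gamma=\Gamma(\omega)$, the matrix $\Gamma^*g(\omega)\Gamma$ is diagonal, and the diagonal entries of $\Gamma^*C_{00}\Gamma$ are $\mathrm E|y_i(\omega)|^2$. Comparing the two diagonals, and then using Jensen's inequality and Assumption 2,

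$$\|g(\omega)\|\le\Big(\frac1p\sum_i\big(\mathrm E|y_i(\omega)|^2\big)^2\Big)^{1/2}+\|C_{00}-g(\omega)\|\le K_2^{1/4}+L\sqrt{2K_1}=K.$$

The frequency $\omega$ was arbitrary. □

**Lemma 5** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.*

*(i) If $Z_1,\dots,Z_4$ are linear forms in $\xi$ with complex coefficients, then*

$$\mathrm E\,Z_1Z_2Z_3Z_4=\mathrm EZ_1Z_2\,\mathrm EZ_3Z_4+\mathrm EZ_1Z_3\,\mathrm EZ_2Z_4+\mathrm EZ_1Z_4\,\mathrm EZ_2Z_3.$$

*(ii) For every real polynomial $F$, $\ \operatorname{Var}F(\xi)\le\mathrm E|\nabla F(\xi)|^2$.*

**Proof.** (i) Both sides are multilinear, so it suffices to take coordinates of $\xi$. For these the formula follows from independence, symmetry and $\mathrm E\,\xi_1^4=3$.

(ii) Write $F=\sum_\kappa a_\kappa H_\kappa$, a finite sum of orthonormal Hermite polynomials with multi-indices $\kappa$. The derivative $\partial_jH_\kappa$ is $\sqrt{\kappa_j}$ times the Hermite polynomial whose $j$th index is lowered by one. Hence

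$$\mathrm E|\nabla F|^2=\sum_\kappa(\kappa_1+\dots+\kappa_n)\,a_\kappa^2\ge\sum_{\kappa\ne0}a_\kappa^2=\operatorname{Var}F.\qquad\square$$

## References

[BGP14] T. Bodnar, A.K. Gupta, and N. Parolya. On the strong convergence of the optimal linear shrinkage estimator for large dimensional covariance matrix. *Journal of Multivariate Analysis*, 132:215–228, 2014.

[BM15] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43(4):1535–1567, 2015.

[BvS07] H. Böhm and R. von Sachs. Shrinkage estimation in the frequency domain of multivariate time series. Discussion paper 0706, Institut de Statistique, Université catholique de Louvain, 2007.

[BvS08] H. Böhm and R. von Sachs. Structural shrinkage of nonparametric spectral estimators for multivariate time series. *Electronic Journal of Statistics*, 2:696–721, 2008.

[Che81] H. Chernoff. A note on an inequality involving the normal distribution. *The Annals of Probability*, 9(3):533–535, 1981.

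[FvS14] M. Fiecas and R. von Sachs. Data-driven shrinkage of the spectral density matrix of a high-dimensional time series. *Electronic Journal of Statistics*, 8(2):2975–3003, 2014.

[Iss18] L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139, 1918.

[LR21] P. Loubaton and A. Rosuel. Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series. *Electronic Journal of Statistics*, 15(2), 2021. arXiv:2007.08806.

[LW04] O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, 88:365–411, 2004.

[San08] A. Sancetta. Sample covariance shrinkage for high dimensional dependent data. *Journal of Multivariate Analysis*, 99:949–967, 2008.

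[SLKB18] Y. Sun, Y. Li, A. Kuceyeski, and S. Basu. Large spectral density matrix estimation by thresholding. arXiv:1812.00532, 2018.

[SvS17] A. Steland and R. von Sachs. Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage. arXiv:1711.01835, 2017.
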